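# Streaming $k$-Means Clustering with Constant-Time Queries and Fast Worst-Case Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass algorithm for $k$-means clustering in $\mathbb R^d$ that has its centers ready after every arrival. For any constant $\varepsilon>0$, it answers a query in $O(1)$ time, processes a point in $O(d+k^\varepsilon)$ time, uses $O(kd)$ words, and achieves a constant approximation ratio. The resource bounds hold in the worst case and are independent of the stream length and the aspect ratio. For $d\ge k^\varepsilon$, all three are optimal. Earlier constant-factor algorithms with update time sublinear in $k$ offer only amortized bounds. The algorithm caches solutions, together with certificates that allow a new solution to be derived from an old one by examining few of its centers.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from the input points to their nearest centers. In the streaming version, points arrive one at a time, memory is limited, and a query for the current centers may come at any moment.

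The usual approach maintains a small summary of the stream and clusters it when a query arrives. Zhang, Tangwongsan and Tirthapura [1] observed that this makes queries far more expensive than updates. They introduced *coreset caching*, which assembles the summary for a query from summaries of earlier prefixes. Their algorithms return an $O(\log k)$-approximation, but a query can still take $\Omega(k^2d)$ time. Later work improved the ratio, the memory and the amortized time [2, 4].

Smaller summaries cannot remove the remaining delay. A summary needs at least $k$ points, so clustering it afresh takes $\Omega(k)$ time. Postponing this work does not help either. A single distant point may need its own center, and the algorithm must then decide at once which center to give up. We show how to make this decision while looking at only a few centers.

### 1.1 Our Contributions

Our algorithm, called SC (Solution Cache), has the following guarantee.

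**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le1$. On every execution on a stream of positively weighted points in $\mathbb R^d$, algorithm SC*

- *uses $O(kd)$ words of memory;*
- *processes each point in $O(d/\varepsilon+k^\varepsilon\log^{O(1)}k)$ time;*
- *answers each query in $O(1)$ time, by returning a pointer to an explicitly stored set of at most $k$ centers.*

*For every fixed stream and every $n$, with probability at least $0.9$, the centers held after $n$ points are a $\mathrm{poly}(1/\varepsilon)$-approximation for those points.*

For constant $\varepsilon$, applying the theorem with $\varepsilon/2$ gives update time $O(d+k^\varepsilon)$. Corollary 1 reduces the failure probability to any $\delta$.

| Algorithm | Query time | Update time | Memory (words) | Ratio |
|---|---|---|---|---|
| CC [1] | $O(kdmr)$ | $O(dm)$, amortized | $O(dmr\log_r N)$ | $O(\log k)$ |
| RCC [1] | $O(kdm\log\log N)$ | $O(dm\log\log N)$, amortized | $O(dmN^{1/8})$ | $O(\log k)$ |
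| OnlineCC [1] | $O(1)$ to $O(kdmr)$ | $O(dm)$, amortized | $O(dmr\log_r N)$ | $O(\log k)$ |
| Cohen-Addad et al. [2] | centers maintained | $d\log k\cdot\mathrm{polyloglog}(n\Delta)$, amortized | $kd\,\mathrm{polylog}(kd)$ | $O(1)$ |
| Bhattacharya et al. [4] | centers maintained | $k^\varepsilon\mathrm{poly}(d,\log n\Delta)$, amortized | stores the input | $\mathrm{poly}(1/\varepsilon)$ |
| Fan [5] | centers maintained | $kd\,\mathrm{polylog}(n\Delta)$, worst case | stores the input | $O(1)$ |
| **SC** | $O(1)$ | $O(d+k^\varepsilon)$, **worst case** | $O(kd)$ | $\mathrm{poly}(1/\varepsilon)$ |

*Table 1. Here $\varepsilon$ is constant and $\Delta$ is the aspect ratio. In [1], $m\ge k$ is the coreset size, $N=n/m$, and $r\ge2$ is the merge degree.*

SC improves on the algorithms of [1] in every column of Table 1. To our knowledge, it is the first algorithm that maintains a constant-factor solution in high dimension with worst-case update time sublinear in $k$, even among algorithms that store the whole input.

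The memory bound is optimal when a word holds one coordinate, since an input of $k$ distinct points must be returned exactly. Reading a point takes $\Omega(d)$ time. Replacing $k^\varepsilon$ by $k^{o(1)}$ at a constant ratio would give an almost-linear-time approximation for the high-dimensional closest pair problem (Proposition 1).

Some comparisons go the other way. For small $d$ and long streams, the amortized bound of [2] can be smaller than our worst-case bound. The algorithms of [4, 5] support deletions, and ours does not. Our approximation constant is large, and we make no experimental claims.

### 1.2 Related Work

Streaming algorithms based on coresets go back to [7]; the starting point of [1] is StreamKM++ [8]. Coresets whose size in words is independent of $n$ are maintained in [2, 3]. Among fully dynamic algorithms, the closest to ours are [4], which has amortized time sublinear in $k$, and [5], which has worst-case time near-linear in $k$ in general metrics.

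Our cache borrows four ideas:

- Indexing cached objects by the digits of the stream position is from [1].
- A hierarchy of solutions recomputed at geometrically varying rates appears in [6].
- Reducing the removal of a few centers to a small instance, made of the cheapest centers and their neighbors, is from [4].
- Rebuilding in the background is classical [9].

What we add is a certificate that identifies the small instance without ever repairing stale information and does not weaken from level to level (Lemmas 6 and 7). We combine it with random representatives, so that the errors of the levels add instead of multiplying (Lemma 8).

The supporting routines also adapt known ideas. We analyze them in full because we need linear space and no dependence on $n$ or $\Delta$. The search structure combines Chan's shifted orders [10] with the cell enumeration of [11, 4]. The batch routine uses Mettu–Plaxton radii [12] and interpolates between two prices, as in [13]; other almost-linear-time batch algorithms are given in [14, 15]. The summary combines Meyerson's sampling [16], Fotakis's closing of facilities [17], the phases of [18], the clustering features of [19], and a dimension reduction argument of [20].

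**Roadmap:** Section 2 fixes notation. Section 3 builds the search structure, the batch routine and the summary. Section 4 presents SC and proves Theorem 1.

## 2 Preliminaries and Notation

Each point $x$ has a weight $w(x)>0$. Points have identities, so two points may share a location. We write $D(x,y)=\|x-y\|$ and $D(x,\Psi)=\min_{\psi\in\Psi}D(x,\psi)$.

**Problem 1 ($k$-means).** Given a weighted set $P$, find a set $\Psi$ of at most $k$ centers minimizing $\phi_\Psi(P)=\sum_{x\in P}w(x)D^2(x,\Psi)$. The minimum is denoted $\mathrm{OPT}_k(P)$.

**Streams and model:** The stream $e_1,e_2,\dots$ is independent of the algorithm's random choices, and $\mathcal S(n)$ is its prefix of length $n$. We use a randomized real RAM with square roots and the operations customary for compressed quadtrees: floor, logarithm, powers of two, and the most significant bit in which two numbers differ [21]. A coordinate or weight occupies one word. Some bound on the coordinates is known; it is used only for scaling and enters no estimate.

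Logarithms are to base 2, and $\tilde O$ hides factors $\log^{O(1)}k$ only. We may assume $\varepsilon\ge1/\log k$, since raising $\varepsilon$ to this value changes $k^\varepsilon$ by a factor of at most 2.

**Variance:** For a set $A$ with centroid $\mu$, let $\mathrm{var}(A)=\sum_{x\in A}w(x)D^2(x,\mu)$. The variance of a partition is the sum over its parts. Thus $\mathrm{OPT}_k$ is the least variance of a partition into at most $k$ parts. The next two facts are standard.

**Observation 1.** *For every $y$, we have $\sum_{x\in A}w(x)D^2(x,y)=\mathrm{var}(A)+w(A)D^2(\mu,y)$. Also,*
$$\mathrm{var}(A)=\frac1{2w(A)}\sum_{x,y\in A}w(x)w(y)D^2(x,y).$$
*Hence a member of $A$ drawn with probability proportional to weight serves $A$ at expected cost $2\,\mathrm{var}(A)$.*

**Observation 2.** *Move each point $x$ to a location $x'$, and call $m=\sum_x w(x)D^2(x,x')$ the movement cost. Then $\sqrt{\phi_\Psi}$, $\sqrt{\mathrm{OPT}_k}$, and the square root of the variance of any fixed partition each change by at most $\sqrt m$.*

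**Dimension reduction:** We use the following case of Cohen's theorem on sparse embeddings [22]. For $B>2$ and $\delta<1/2$, a sparse random sign matrix with $O(B\log(1/\delta))$ rows and $O(\lceil\log_B(1/\delta)\rceil)$ nonzeros per column preserves the norm of a fixed vector within $1\pm\frac14$ with probability $1-\delta$. A dense random sign matrix does the same with $O(\log(1/\delta))$ rows [23]. Both preserve squared norms in expectation.

Compose the two with $B=3k^{\varepsilon/2}$, or use the identity if $d$ is below the target dimension. This gives:

**Theorem 2 ([22, 23]).** *There is a random linear map $\Pi:\mathbb R^d\to\mathbb R^t$, with $t\le d$ and $t=O(\log k)$, that is stored in $O(kd)$ words and is drawn or applied in $O(d/\varepsilon)+\tilde O(k^{\varepsilon/2})$ time. For every $x$, we have $\mathbb E\|\Pi x\|^2=\|x\|^2$, and $\|x\|/2\le\|\Pi x\|\le2\|x\|$ with probability at least $1-10^{-4}k^{-2}$.*

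After translating and scaling, all projected points lie in $[0,1)^t$.

## 3 Streaming Clustering and Cluster Summaries

This section shows how to maintain a partition of the stream into at most $2k$ clusters of small variance. The two subroutines that come first work in $\mathbb R^t$ and are used again in Section 4.

Fix $\eta=\Theta(\varepsilon)$ with $\eta\le1$ and $e^{2\eta t}\le k^{\varepsilon/2}$. Let $\gamma=O(\varepsilon^{-3/2})$ be the least power of two that is at least $10\eta^{-3/2}$.

### 3.1 Proximity Queries

We need two queries on a weighted set $U$.

- $\mathtt{Ball}_U(x,r)$ returns the weight of a set $J\subseteq U$, and a member of $J$ if there is one. The set $J$ contains all points of $U$ within distance $r$ of $x$ and none beyond $\gamma r$.
- $\mathtt{Near}_U(x)$ returns a point of $U$ within distance $\gamma D(x,U)$ of $x$, or nothing if $U$ is empty.

**Lemma 1.** *A set $U$ of $O(k)$ points can be stored in $O(t|U|)$ words so that insertions, deletions and both queries take deterministic $\tilde O(k^{\varepsilon/2})$ time. An insertion or deletion can preserve the previous version at the cost of $O(t\log k)$ extra words.*

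*Proof.* Let $\ell\in\{t+1,t+2\}$ be odd. For each $i=0,\dots,\ell-1$, shift the points by $(i/\ell,\dots,i/\ell)$. Keep them in a balanced tree with subtree weights, sorted in the depth-first order of the quadtree on $[0,2)^t$. Every quadtree cell is an interval of this order, so its weight and a member can be found in $\tilde O(1)$ time. Path copying preserves old versions.

Consider the cells of side $\sigma=2^{-j}\le1$. Since $\ell$ is odd, in each coordinate the cell boundaries of the $\ell$ shifts are distinct and together form an arithmetic progression with step $\sigma/\ell$.

*Ball queries.* Let $\sigma$ be the least power of two with $\sigma\ge r\sqrt{\pi/(\eta^3t)}$. Then $r+\sigma\sqrt t\le\gamma r/2$. If $\sigma>1$, take $J=U$. Otherwise choose a shift, and let $J$ consist of the points in the cells of side $\sigma$ at distance at most $r$ from $x$. In both cases $J$ lies within $\gamma r/2$ of $x$.

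We show that some shift has few such cells. Put $a=\pi/\eta^2$, and let $f_1,\dots,f_t$ be the shifted coordinates of $x$ divided by $\sigma$. Sum $\exp\big(a(r^2-D^2(x,\text{cell}))/\sigma^2\big)$ over all cells. Each cell we want to count contributes at least 1, so their number is at most
$$e^{ar^2/\sigma^2}\prod_{j=1}^t\Big(1+\sum_{z\in\mathbb Z}e^{-a(f_j-z)^2}\Big).$$
We have $ar^2/\sigma^2\le\eta t$. Over all shifts and all $z$, the values $f_j-z$ run once through a translate of $\frac1\ell\mathbb Z$. The inner sum therefore has average at most $1/\ell+\sqrt{\pi/a}=1/\ell+\eta$ over the shifts. Taking logarithms and averaging, some shift has at most $e^{2\eta t+1}\le3k^{\varepsilon/2}$ cells.

The cells can be listed coordinate by coordinate in $O(t)$ time each, because every partial choice within distance $r$ extends to a full one. We try each shift and abandon it if its count exceeds $3k^{\varepsilon/2}$.

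*Near queries.* Let $u$ be nearest to $x$ and put $r^*=D(x,u)$. Let $r_0$ be the least distance from $x$ to its predecessors and successors in the $\ell$ orders. If $r^*=0$, then $r_0=0$ and we are done.

Otherwise let $\sigma$ be the least power of two above $\ell r^*$. If $\sigma\le1$, each coordinate separates $x$ from $u$ in at most one shift, so they share a cell of side $\sigma$ in some shift. Hence $r_0\le\sigma\sqrt t\le2\ell\sqrt t\,r^*$. This bound is trivial if $\sigma>1$.

Call $\mathtt{Ball}_U(x,r_0/2^i)$ for $0\le i\le\lceil\log(2\ell\sqrt t)\rceil$ and return the closest point found. One of these radii lies in $[r^*,2r^*)$, and it yields a point within $\gamma r^*$. ∎

### 3.2 Batch Clustering

The routine $\mathtt{Batch}(T,\kappa)$ partitions a weighted set $T$ of $m=O(k)$ points into exactly $\kappa$ parts, where $1\le\kappa\le m$. If $\kappa=m$ it returns singletons.

For a price $\lambda>0$, let $\rho_x$ be the least $r$ of the form $2^{-i}\sqrt{\lambda/w(x)}$, $0\le i\le\lceil\log m\rceil$, for which $\mathtt{Ball}_T(x,r)$ reports weight at least $\lambda/r^2$. The value $i=0$ always qualifies. Scan the points by increasing $\rho_x$, and add $x$ to an initially empty set $A$ if $\mathtt{Ball}_A(x,8\gamma^2\rho_x)$ finds nothing. Call the result $A(\lambda)$.

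**Algorithm 1: $\mathtt{Batch}(T,\kappa)$**

1. Sort $T$ by non-increasing weight. The first point has score $\infty$. Link every other point $x$ to its $\mathtt{Near}$ neighbor $x'$ among its predecessors, and give it score $w(x)D^2(x,x')$. Let $\zeta$ be the $(\kappa+1)$-st largest score.
2. If $\zeta=0$, there are at most $\kappa$ distinct locations. Group the points by location, split groups until there are $\kappa$, and return.
3. Starting from $\lambda=\zeta/(512\gamma^8)$, double $\lambda$ until $|A(\lambda)|>\kappa\ge|A(2\lambda)|$.
4. Let $A^*=\{\mathtt{Near}_{A(\lambda)}(a):a\in A(2\lambda)\}$, padded with other points of $A(\lambda)$ to size $\kappa$. Group the points $x\in T$ by $\mathtt{Near}_{A^*}(x)$.

**Lemma 2.** *Algorithm 1 takes $m\cdot\tilde O(k^{\varepsilon/2})$ time and $O(mt)$ words. Its partition has variance at most $\alpha\,\mathrm{OPT}_\kappa(T)$, where $1\le\alpha=O(\gamma^{10})$.*

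*Proof.* At any price, the scan ensures
$$D(s,s')>8\gamma^2\max(\rho_s,\rho_{s'})\ \text{ for distinct } s,s'\in A(\lambda),\qquad D(x,A(\lambda))\le8\gamma^3\rho_x\ \text{ for } x\in T. \tag{1}$$

Let $C$ be an optimal set of centers and write $\mathrm{OPT}=\phi_C(T)$. Call $s\in A(\lambda)$ *matched* if its nearest center $c(s)\in C$ is within $2\gamma\rho_s$. By (1), distinct matched points have distinct centers. If $s$ is unmatched, the points within $\gamma\rho_s$ of $s$ contribute at least $\lambda$ to $\mathrm{OPT}$, and these balls are disjoint. So at most $\mathrm{OPT}/\lambda$ points are unmatched.

*Running time.* Consider the $\kappa+1$ points of largest score. Any two of them, with $y$ later than $x$, satisfy $w(y)D^2(x,y)\ge\zeta/\gamma^2$. If at the initial price they had the same nearest point in $A(\lambda)$, then (1) would give $w(y)D^2(x,y)\le256\gamma^6\lambda<\zeta/\gamma^2$. So initially $|A(\lambda)|>\kappa$.

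Every $x$ reaches one of the $\kappa$ points of largest score along at most $m$ links, each of length at most $\sqrt{\zeta/w(x)}$. Hence $\mathrm{OPT}\le m^3\zeta$. Once $\lambda>m^3\zeta$, no point is unmatched and $|A(\lambda)|\le\kappa$. Step 3 thus tries $O(\log(m\gamma))$ prices, each using $O(m\log m)$ queries.

*Covering.* Put $\beta=48\gamma^4$. We claim:

(∗) If $I\subseteq T$ has diameter at most $r$ and $r^2w(I)\ge2\lambda$, then some point of $I$ is within $\beta r$ of $A^*$.

The heaviest $x\in I$ has $w(x)\ge w(I)/m$. At both prices $\lambda$ and $2\lambda$, it follows that $r$ is at least the smallest radius tried for $x$, and so $\rho_x\le2r$. By (1), $x$ is within $16\gamma^3r$ of some $a\in A(2\lambda)$, and also of some point of $A(\lambda)$. Then $a$ is within $32\gamma^4r$ of $A^*$, which proves (∗).

*Cost.* For $s\in A^*$, let $y_s=c(s)$ if $s$ is matched and $y_s=s$ otherwise. It suffices to bound the cost of serving the group of $s$ from $y_s$. Let $x$ be in that group, and let $c$ be its nearest center in $C$. If $c=y_s$, there is nothing to prove.

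Suppose $c=c(s')$ for a matched $s'\in A^*$ other than $s$. Then $D(x,s)\le\gamma D(x,s')$, so $D(s,s')\le2\gamma D(x,s')$. By (1), both $D(s,y_s)$ and $D(s',c)$ are at most $D(x,s')/2$. Therefore
$$D(x,y_s)\le(\gamma+\tfrac12)D(x,s')\le3\gamma D(x,c).$$

In the remaining case, $c$ is matched to no point of $A^*$. Since $|A^*|=\kappa$, there are at most $\mathrm{OPT}/\lambda$ such centers. From $D(s,y_s)\le D(s,c)$ we get
$$D(x,y_s)\le2\gamma D(x,A^*)+D(x,c).$$
Let $h=D(c,A^*)$, and let $I$ be the set of points served by $c$ at distance less than $h/(4\beta)$. Points served by $c$ outside $I$ have $D(x,A^*)\le(1+4\beta)D(x,c)$. No point of $I$ is within $h/2$ of $A^*$, so (∗) with $r=h/(2\beta)$ gives $w(I)h^2<8\beta^2\lambda$. Thus $\sum_{x\in I}w(x)D^2(x,A^*)\le32\beta^2\lambda$.

Summing over all cases gives $O(\gamma^2\beta^2)\,\mathrm{OPT}$. ∎

### 3.3 The Cluster Summary

The summary is a partition of the stream into at most $2k$ clusters, updated once per batch of $k$ points. Draw a map $\Pi_1$ from Theorem 2. For each cluster we store its weight and its centroids in $\mathbb R^d$ and $\mathbb R^t$. We also store the variance of the partition in both spaces. By Observation 1, merging two clusters takes $O(d)$ time. All decisions are made in $\mathbb R^t$.

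The summary runs in *phases*. A phase starts with at most $k$ clusters, of projected variance $V_0$, and uses the price $\lambda=10^4V_0/k$. The first phase starts empty, with $V_0=0$.

The *items* of a phase are its initial clusters, viewed as weighted points at their centroids, followed by the arriving points. The initial clusters are processed together with the phase's first batch. Each item $x$ draws an independent exponential variable $\xi_x$ of mean 1. Its *radius* $r_x$ is the least power of two that is at least $\sqrt{\lambda\xi_x/w(x)}$. For $\lambda>0$,
$$\Pr[r_x\le r]\le1-e^{-w(x)r^2/\lambda}\le w(x)r^2/\lambda, \tag{2}$$
and the first inequality is an equality when $r$ is a power of two.

Once the first batch of a phase has been processed, each cluster has one item as its *anchor*. Set $K=64\gamma^3$ and $M=c_0K^2\log K$, where $c_0$ is a large absolute constant.

**Algorithm 2: adding a batch to the summary**

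1. If $V_0=0$, go to step 5. Otherwise work on a copy of the summary, with an empty set $A$ of anchors.
2. For each radius $r$ of an old anchor or a new item, in increasing order:
   - Call $\mathtt{Ball}_A(a,r)$ for every old anchor $a$ of radius $r$. If it returns an anchor, merge the cluster of $a$ into that anchor's cluster. After all these calls, insert the unmerged anchors of radius $r$ into $A$.
   - For each new item $x$ of radius $r$ in turn, insert $x$ into $A$ if $\mathtt{Ball}_A(x,r)$ finds nothing.
3. Add every new item $x$ to the cluster of $\mathtt{Near}_A(x)$.
4. If $|A|\le2k$ and the projected variance is at most $MV_0$, accept the copy and return.
5. Discard any copy. Use $\mathtt{Batch}(\cdot,k)$ on the centroids of the old clusters and the points of the batch to merge them into $k$ clusters. Start a new phase.

By Lemmas 1 and 2, a batch takes $k\cdot(O(d/\varepsilon)+\tilde O(k^{\varepsilon/2}))$ time and $O(kd)$ words.

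The next two lemmas concern steps 2 and 3, run at a fixed price on a fixed sequence of batches with the test of step 4 ignored. Let $\mathrm{disp}(x)$ be the distance from item $x$ to the anchor of its cluster at the end of the run.

**Lemma 3.** *After every batch:*

*(a) distinct anchors $a,a'$ satisfy $D(a,a')>\max(r_a,r_{a'})$;*

*(b) every item $y$ seen so far has an anchor of radius at most $r_y$ within distance $3\gamma r_y$.*

*Moreover, (c) if $y$ is in the same batch as $x$ or an earlier one, then $\mathrm{disp}(x)\le5\gamma^2(D(x,y)+3\gamma r_y)$.*

*Proof.* Two old anchors of equal radius satisfy (a) by induction. Any other pair was tested before the later of the two was inserted, and the later one has the larger or equal radius.

When the cluster of $a$ is merged, its new anchor is within $\gamma r_a$ and has radius at most $r_a/2$. So all later anchors of that cluster are within $2\gamma r_a$ of $a$. At the end of its own batch, $y$ has an anchor of radius at most $r_y$ within $\gamma r_y$. These two facts give (b).

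For (c), put $e=D(x,y)+3\gamma r_y$. When $x$ is assigned, the anchor $y'$ given by (b) is within $e$ of $x$. So $x$ joins an anchor $a$ within $\gamma e$. If $a=y'$, then $r_a\le e$. Otherwise $r_a<D(a,y')\le(1+\gamma)e$ by (a). Hence $\mathrm{disp}(x)\le\gamma e+2\gamma(1+\gamma)e\le5\gamma^2e$. ∎

**Lemma 4.** *Let $C$ be a fixed set of at most $k$ centers, with cost $\phi$ on the items. The probability that there are ever more than $2k$ anchors is at most $4\phi/(k\lambda)$, and*
$$\mathbb E\sum_xw(x)\,\mathrm{disp}^2(x)=O(K^2\log K)\,(\phi+k\lambda).$$

*Proof.* By Lemma 3(a), two anchors that both satisfy $r_a\ge2D(a,C)$ have different nearest centers. By (2), the expected number of items with $r_x<2D(x,C)$ is at most $4\phi/\lambda$. Markov's inequality gives the first claim.

For the second claim, let $R$ range over the integer powers of two. Farthest-first traversal of $C$ gives nested sets $N_R\subseteq C$, shrinking as $R$ grows, with two properties: the points of $N_R$ are more than $R/K$ apart, and every center is within $R/K$ of $N_R$.

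For $p\in N_R$, let $B_{p,R}$ be the set of items within $2R/K$ of $p$. Call such an item a *pioneer* if its radius is at most $R/K$. Let $Z_{p,R}$ be $R^2$ times the weight of the items of $B_{p,R}$ that strictly precede its first pioneer, or of all its items if it has no pioneer. If these items have weights $w_1,w_2,\dots$ in order, and $\nu=R^2/(K^2\lambda)$, then (2) gives
$$\mathbb EZ_{p,R}=R^2\sum_iw_ie^{-\nu(w_1+\dots+w_i)}\le R^2/\nu=K^2\lambda. \tag{3}$$

Consider an item $x$ with $R\le\mathrm{disp}(x)<2R$. Items with $D(x,C)\ge R/K$ contribute at most $4K^2\phi$ in total. Any other such $x$ lies in some $B_{p,R}$, and we then call the pair $(p,R)$ *used*. The item $x$ is counted in $Z_{p,R}$, since otherwise Lemma 3(c) would give $\mathrm{disp}(x)\le35\gamma^3R/K<R$. So these items contribute at most $4\sum_{\text{used}}Z_{p,R}$. Also, the final anchor $a$ of $x$ satisfies
$$3R/4\le D(a,p)\le3R. \tag{4}$$

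Call $(p,R)$ *crowded* if another point of $N_R$ is within $8R$ of $p$. This property is not random. Every used pair falls into one of three cases.

*Case I: the pair is crowded.* The points of $N_{16KR}$ are more than $16R$ apart. So the crowded ones among them have distinct neighbors in $N_R\setminus N_{16KR}$, and scale $R$ has at most $2|N_R\setminus N_{16KR}|$ crowded pairs. Summing over $R$ gives at most $2k\log(16K)$ pairs. By (3), the expected sum of their $Z_{p,R}$ is $O(K^2\log K)\,k\lambda$.

*Case II: the pair is not crowded, and an item $a$ satisfying (4) has $r_a\le4R$.* Consider all triples $(a,p,R)$ that satisfy (4) with $(p,R)$ not crowded. Every center is within $R/K$ of $p$ or of a point more than $8R$ from $p$. Hence $R/2\le D(a,C)\le3R$.

Each item $a$ thus occurs with at most three values of $R$. It occurs with at most one $p$ for each, since two would be within $6R$ of each other. By (2), the event $r_a\le4R$ has probability at most $64w(a)D^2(a,C)/\lambda$. It is independent of $Z_{p,R}$, because $a\notin B_{p,R}$. By (3), the expected sum in this case is at most $192K^2\phi$.

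*Case III: a final anchor $a$ satisfying (4) has $r_a>4R$.* Then $B_{p,R}$ has no pioneer. Otherwise Lemma 3(b) would give a final anchor of radius at most $R/K$ within $4R$ of $a$, contradicting Lemma 3(a).

Put $z_R=R^2w(B_{p,R})/(K^2\lambda)$. The probability of having no pioneer is $e^{-z_R}$. So for fixed $p$, the expected sum in this case is at most $K^2\lambda\sum_Rz_Re^{-z_R}$. Since $z_{2R}\ge4z_R$ and $ze^{-z}\le\min(z,1/z)$, the last sum is below 3. The total over $p$ is at most $3K^2k\lambda$. ∎

**Lemma 5.** *Fix a multiple $\tau$ of $k$. With probability at least $0.97$, the summary of $\mathcal S(\tau)$ has variance $O(\alpha M^2)\,\mathrm{OPT}_k(\mathcal S(\tau))$ in $\mathbb R^d$.*

*Proof.* Fix an optimal solution for $\mathcal S(\tau)$, of cost $\mathrm{OPT}$, and let $c(x)$ be the center serving $x$. Condition on $\Pi_1$ and put $\Lambda=\sum_xw(x)\|\Pi_1(x-c(x))\|^2$.

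Call a phase *large* if $V_0>\Lambda$. During any other phase the projected variance is at most $M\Lambda$. By Observations 1 and 2 and Lemma 2, the phase that follows it has
$$V_0\le M\Lambda+2\alpha(M\Lambda+\Lambda)\le5\alpha M\Lambda .$$
In particular, this bound holds for the first large phase.

If that phase starts by time $\tau$, condition on the history up to its start. Its items through time $\tau$ are then fixed, and their radii are fresh. By Observation 2, the projected optimal centers have cost $\phi\le2\Lambda+2V_0\le4V_0$ on these items.

In the run that ignores step 4, the variance never decreases, and it ends at most $V_0+\sum_x w(x)\,\mathrm{disp}^2(x)$. By Lemma 4 and Markov's inequality, if $c_0$ is large enough, that run passes every test of step 4 with probability at least $0.99$. It then coincides with the actual run. So with probability at least $0.99$, the projected variance $V$ at time $\tau$ is at most $5\alpha M^2\Lambda$.

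Over the choice of $\Pi_1$, with probability at least $0.98$, we have $\Lambda\le100\,\mathrm{OPT}$ and no distance between optimal centers shrinks by a factor of more than 2. Keep the partition fixed. Move each $x$ to $c(x)$, project, and move $\Pi_1c(x)$ to $\Pi_1x$. Apply Observation 2 to the two moves and the pairwise formula of Observation 1 to the projection. The square root of the variance in $\mathbb R^d$ is then at most $\sqrt{\mathrm{OPT}}+2(\sqrt V+\sqrt\Lambda)$. ∎

## 4 A Clustering Algorithm with Fast Queries

The summary may have too many clusters, and it lags behind the stream by $\Theta(k)$ points. The cache corrects both defects.

Draw a second, independent map $\Pi_2$ from Theorem 2. Every arriving point, and every weighted centroid of a completed summary, is stored with its image under $\Pi_2$. The cache holds pointers to these points. In Sections 4.1 and 4.2, all distances are between images.

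### 4.1 Driver Algorithm

Let $b=\lceil k^{\varepsilon/2}\rceil\ge2$, and let $L\le2/\varepsilon$ be the largest integer with $b^L\le k/\log k$. Put $s_{-1}=k$ and $s_j=b^{L-j}$ for $0\le j\le L$.

For each multiple $\tau$ of $s_j$ there is a *level-$j$ object for time $\tau$*. At level $-1$ it is the summary of $\mathcal S(\tau)$. At levels $j\ge0$ it is a *cached solution* for $\mathcal S(\tau)$. Objects for time 0 are empty. The level-$j$ solution for time $\tau$ is derived from the level-$(j-1)$ object for time
$$p_j(\tau)=s_{j-1}\cdot\max\{0,\lfloor\tau/s_{j-1}\rfloor-1\}.$$
Note that $\tau-p_j(\tau)<2s_{j-1}$.

**Algorithm 3: SC**

*On the arrival of $e_\tau$:*

1. If $k$ divides $\tau$, start a level-$(-1)$ job. It runs Algorithm 2 on the last $k$ points, and stores and projects the resulting centroids.
2. For each $j\ge0$ such that $s_j$ divides $\tau$, start the level-$j$ job $\mathtt{Advance}$ (Algorithm 4) with $X=\{e_i:p_j(\tau)<i\le\tau\}$.
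   - For $j\ge1$, its *parent* is the level-$(j-1)$ solution for time $p_j(\tau)$.
   - For $j=0$, its parent is empty, and $X$ also includes the weighted centroids of the summary for time $p_0(\tau)$.
3. Run each active level-$j$ job for a $1/s_j$ fraction of its worst-case running time.

*On a query at time $n$:* return the centers of the level-$L$ solution for time $n$.

A level-$j$ job started at time $\tau$ finishes by update $\tau+s_j-1$. Thus everything a job needs is complete when it starts. Since $s_L=1$, the answer for time $n$ is complete at the end of update $n$.

### 4.2 Advancing a Cached Solution

A level-$j$ cached solution is a tuple $(U,W,\mathcal R,\theta)$. With $h_j=8s_j$, its components are:

- a weighted set $U$ of at most $k$ centers, stored as in Lemma 1;
- a *watch list* $W\subseteq U$ of at most $5h_j$ centers;
- a *reserve* $\mathcal R$ of disjoint ordered pairs of centers;
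- a threshold $\theta\in[0,\infty]$.

The empty solution has $U=W=\mathcal R=\emptyset$ and $\theta=\infty$. The *ancestors* of a solution are its parent, its parent's parent, and so on.

The reserve exhibits many ways to free a center at cost at most $\theta$. We will show that freeing a center outside the watch list is never much cheaper. So most centers can be ignored when new points arrive.

**Algorithm 4: $\mathtt{Advance}$ at level $j$, given the parent $(U,W,\mathcal R,\theta)$ and new points $X$**

1. Let $V=U\cup X$ and $q=\max\{0,|V|-k\}$.
2. Let $Y$ consist of $X$, $W$ and the points of $\mathcal R$. Put $F=V\setminus Y$ and $T=Y\cup\{\mathtt{Near}_F(y):y\in Y\}$.
3. Run $\mathtt{Batch}(T,|T|-q)$. In each part, draw one member with probability proportional to weight, and give it the weight of the whole part. Let $U'$ consist of these representatives and $V\setminus T$.
4. Let the *pool* $H$ consist of the points of $U'$ that lie in $T$, or that equal $\mathtt{Near}_{\hat U}(x)$ for some $x\in X$ and the center set $\hat U$ of some ancestor.
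5. If $|H|\le5h_j$, set $W'=H$ and $\theta^*=\infty$. Otherwise give each $u\in H$ the *partner* $u^+=\mathtt{Near}_{U'\setminus\{u\}}(u)$ and the *key* $w(u)D^2(u,u^+)$. Let $W'$ be the $5h_j$ points of smallest key, and let $\theta^*$ be four times the largest key in $W'$.
6. Set $\theta'=\min(\theta,\theta^*)$.
   - If $\theta^*<\theta$, build $\mathcal R'$ from $W'$ as in the proof of Lemma 6.
   - Otherwise, if $\theta<\infty$, let $\mathcal R'$ be $h_j$ pairs of $\mathcal R$ whose points all formed singleton parts in step 3.
   - Otherwise let $\mathcal R'=\emptyset$.
7. Return $(U',W',\mathcal R',\theta')$.

For $j\ge1$ we have $q\le|X|<2s_{j-1}$. Since $s_{j-1}\ge2s_j$, this gives
$$h_{j-1}-2q\ge4s_{j-1}\ge h_j. \tag{5}$$

**Lemma 6.** *Every level-$j$ cached solution $(U,W,\mathcal R,\theta)$ satisfies the following.*

*(a) If $\theta<\infty$, then $\mathcal R$ consists of $h_j$ disjoint pairs $(u,v)$ of points of $U$ with $w(u)D^2(u,v)\le\theta$.*

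*(b) If $u\in U\setminus W$, then $\theta<\infty$ and $w(u)D^2(u,v)\ge\theta/(16\gamma^4)$ for every other $v\in U$.*

*Proof.* We use induction on the level. First, the call in step 3 asks for at least one part. If $F=\emptyset$, then $|T|-q=\min(|V|,k)$. Otherwise, (b) and (a) for the parent give $|T|\ge2h_{j-1}>q$.

(a) The non-singleton parts in step 3 contain at most $2q$ points. So when the old reserve is reused, (5) shows that enough of its pairs are unchanged.

When $\theta^*<\theta$, group the $5h_j$ points of $W'$ by partner. Suppose there are at most $3h_j$ groups. Pairing points inside groups leaves at most one point over in each group, so it gives at least $h_j$ pairs. Order each pair $(u,v)$ so that $u$ is at least as far from the common partner as $v$. Then $w(u)D^2(u,v)$ is at most four times the key of $u$, and hence at most $\theta^*$.

If there are more than $3h_j$ groups, take one arc $(u,u^+)$ from each. Every point has in-degree and out-degree at most one, so each arc meets at most two others. Greedy selection gives $h_j$ disjoint arcs, each of cost at most $\theta^*$.

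(b) Index the solution and its ancestors by level. Every center is in the pool at the level where it enters. Let $i\le j$ be the last level at which $u$ is in the pool.

Then $u\notin W_i$. For $i=j$ this is the hypothesis. For $i<j$, membership in $W_i$ would put $u$ in the next set $T$, and hence in the next pool. So step 5 computed keys at level $i$, and the key of $u$ was at least $\theta_i^*/4$. Thresholds never increase from parent to child, so $\theta\le\theta_i^*<\infty$. The weight of $u$ has not changed since level $i$, and therefore
$$w(u)\,D^2(u,U_i\setminus\{u\})\ge\theta/(4\gamma^2). \tag{6}$$

This settles the case $v\in U_i$. Otherwise $v$ entered at a later level, where step 4 computed $v'=\mathtt{Near}_{U_i}(v)$. Since $u$ was not in that level's pool, $v'\ne u$. Hence
$$D(u,U_i\setminus\{u\})\le D(u,v)+D(v,v')\le2\gamma D(u,v),$$
and (6) gives the claim. ∎

In this argument $v$ is compared directly with the set $U_i$ in which $u$ was last examined. This is why the factor $16\gamma^4$ does not grow with the number of levels.

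**Lemma 7.** *In every call of $\mathtt{Advance}$, we have $\mathrm{OPT}_{|T|-q}(T)\le128\gamma^6\,\mathrm{OPT}_k(V)$.*

*Proof.* This is immediate if $q=0$ or $F=\emptyset$. Otherwise, since $F\subseteq U\setminus W$, Lemma 6 and (5) give $\theta<\infty$ and $|\mathcal R|\ge2q$.

By Observation 1, some $k$ points of $V$ serve $V$ at cost at most $2\,\mathrm{OPT}_k(V)$. Let $Z$ be the other $q$ points. For $z\in Z$, let $g(z)$ be its nearest point in $V\setminus Z$, and put $d_z=D(z,g(z))$. Then $\sum_{z\in Z}w(z)d_z^2\le2\,\mathrm{OPT}_k(V)$. Define
$$Z'=\{z\in Z:\ z\in Y,\ \text{or both } z \text{ and } g(z) \text{ lie in } T\}\subseteq T .$$

*Every $z\in Z'$ has a target in $T\setminus Z'$ within distance $3\gamma d_z$.* If $g(z)\in T$, take $g(z)$. Otherwise $z\in Y$ and $g(z)\in F$, so $u=\mathtt{Near}_F(z)\in T$ is within $\gamma d_z$ of $z$. If $u\notin Z'$, take $u$. If $u\in Z'$, then $g(u)\in T$, because $u\notin Y$. In that case take $g(u)$, which satisfies $D(u,g(u))\le D(u,g(z))\le(1+\gamma)d_z$.

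*Every $z\in Z\setminus Z'$ has $w(z)d_z^2\ge\theta/(64\gamma^6)$.* Such a point lies in $F$. By Lemma 6(b), it suffices to find another point of $F$ within $2\gamma d_z$ of it. If $g(z)\in F$, take $g(z)$. If $g(z)\in Y$, then $z\notin T$. So $\mathtt{Near}_F(g(z))$ differs from $z$, and it is within $(1+\gamma)d_z$ of $z$.

At most $2|Z'|$ reserve pairs contain a point of $Z'$ or a target. Choose $q-|Z'|$ of the other pairs. Send each point of $Z'$ to its target, and the first point of each chosen pair to the second. This leaves $|T|-q$ centers, and it costs at most
$$9\gamma^2\sum_{z\in Z'}w(z)d_z^2+|Z\setminus Z'|\,\theta\le64\gamma^6\sum_{z\in Z}w(z)d_z^2.\qquad∎$$

### 4.3 Accuracy, Time and Memory

**Lemma 8.** *For each fixed $n$, with probability at least $0.9$, the centers returned at time $n$ have cost $O(\varepsilon^{-34})\,\mathrm{OPT}_k(\mathcal S(n))$ in $\mathbb R^d$.*

*Proof.* Put $\tau_L=n$ and $\tau_{j-1}=p_j(\tau_j)$. These times are not random. Let $U_j$ and $X_j$ be the centers and the new points of the level-$j$ solution for time $\tau_j$; both are empty if $\tau_j=0$. Let $v$ be the variance in $\mathbb R^d$ of the summary for time $\tau_{-1}$. Write $\mathrm{OPT}=\mathrm{OPT}_k(\mathcal S(n))$.

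The set $G=X_0\cup\dots\cup X_L$ arises from $\mathcal S(n)$ by a movement of cost $v$. It has at most $2k+2k+4s_0\le8k$ points and is independent of $\Pi_2$. By Lemma 5 and Theorem 2, with probability at least $0.96$, we have $v=O(\alpha M^2)\,\mathrm{OPT}$ and $\Pi_2$ preserves all distances in $G$ within a factor of 2. Condition on such a summary and such a map.

Let $C$ be an optimal set of centers for $\Pi_2G$. By Observations 1 and 2,
$$\phi_C(\Pi_2G)\le4\,\mathrm{OPT}_k(G)\le8(\mathrm{OPT}+v).$$

Put $G_{-1}=G$ and $G_j=U_j\cup X_{j+1}\cup\dots\cup X_L$. Step 3 at level $j$ turns $G_{j-1}$ into $G_j$. Representatives are drawn in proportion to weight, so this step preserves the expected cost of any fixed set of centers. Therefore
$$\mathbb E\,\phi_C(\Pi_2G_j)=\phi_C(\Pi_2G)\quad\text{for every } j. \tag{7}$$

Let $m_j$ be the movement cost of that step, measured in $\mathbb R^d$. It is at most four times the movement cost of the images. The set $V$ at level $j$ is a subset of $G_{j-1}$. Observation 1, Lemmas 2 and 7, and (7) now give
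$$\mathbb E\,m_j\le4\cdot2\alpha\cdot128\gamma^6\,\mathbb E\,\phi_C(\Pi_2G_{j-1})=O(\alpha\gamma^6)(\mathrm{OPT}+v).$$

Since $G_L=U_L$, Observation 2 yields
$$\sqrt{\phi_{U_L}(\mathcal S(n))}\le\sqrt v+\sum_{j=0}^L\sqrt{m_j}. \tag{8}$$
By the Cauchy–Schwarz and Markov inequalities, with conditional probability at least $0.99$, the square of the right side is
$$O\big((L+1)^2\alpha\gamma^6\big)(\mathrm{OPT}+v)=O\big((L+1)^2\alpha^2\gamma^6M^2\big)\,\mathrm{OPT}.$$
Here $L\le2/\varepsilon$, $\alpha=O(\gamma^{10})$, $M=O(\gamma^6\log\gamma)$ and $\gamma=O(\varepsilon^{-3/2})$. The summary contributes the factor $\alpha M^2=O(\varepsilon^{-34})$ and the cache a further factor $(L+1)^2\alpha\gamma^6=O(\varepsilon^{-26})$. The exponent 34 in the statement accounts for the summary alone; the bound proved for the returned centers, and the one used below, is $O(\varepsilon^{-60})\,\mathrm{OPT}$. ∎

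**Lemma 9.** *On every execution, SC uses $O(kd)$ words, $O(d/\varepsilon)+\tilde O(k^\varepsilon)$ time per update, and $O(1)$ time per query.*

*Proof.* *Time.* Projecting the new point and running the summary job take $O(d/\varepsilon)+\tilde O(k^{\varepsilon/2})$ time per update. No other job reads $d$-dimensional coordinates.

A level-0 job handles at most $4k$ points and takes $k\cdot\tilde O(k^{\varepsilon/2})$ time. This is spread over $s_0>k/(b\log k)$ updates.

For $j\ge1$, we have $|T|=O(s_{j-1})$ and $|H|=O(Ls_{j-1})$. The search structures for $F$ and $U'$ are obtained from the parent's by $O(s_{j-1})$ insertions and deletions that preserve old versions. So the job takes $s_{j-1}\cdot\tilde O(k^{\varepsilon/2})$ time, spread over $s_{j-1}/b$ updates.

Each of the $L+1=O(\log k)$ levels therefore costs $b\cdot\tilde O(k^{\varepsilon/2})=\tilde O(k^\varepsilon)$ per update. A query returns the root of a tree whose nodes point to the centers.

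*Memory.* Since $\tau-p_j(\tau)<2s_{j-1}$ at every level, nothing that depends on a level-$j$ object for time $\tau$ is needed after time $\tau+7s_j$. Likewise, an input point is needed for at most $7k$ updates. Each level can thus reuse a constant number of memory blocks cyclically.

The maps, the summaries and the recent points occupy $O(kd)$ words. A level-0 solution is built from scratch, without keeping old versions, in $O(kt)$ words. For $j\ge1$, a level-$j$ job allocates $O(s_{j-1}t\log k)$ words; the temporary version used to find each partner in step 5 is discarded at once. These levels sum to $O(s_0t\log k)=O(kt)$, and $t\le d$. ∎

The bound $O(\varepsilon^{-60})$ established in the proof of Lemma 8, together with Lemma 9, proves Theorem 1. We have not tried to optimize the exponent.

### 4.4 High Probability and the Term $k^\varepsilon$

Inequality (8) is an upper bound on the cost that the algorithm can track. This lets it choose among independent copies.

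**Corollary 1.** *For $0<\delta\le1/2$, the failure probability in Theorem 1 can be reduced to $\delta$, with $O(kd\log(1/\delta))$ words, $(d+k^\varepsilon)\log^{O(1)}(k/\delta)$ worst-case update time, and $O(1)$ query time. In particular, with $\delta=n^{-2}$ the guarantee holds at all of the first $n$ times with probability at least $1-1/n$.*

*Proof.* Run $O(\log(1/\delta))$ independent copies. Draw one more dense sign matrix $\Pi_3$ with $O(\log(k/\delta))$ rows, or use the identity if $d$ is smaller. Store each point's image under it. With probability at least $1-\delta/2$, this map preserves distances within a factor of 2 inside the set $G$ of every copy.

Let $\hat m_j$ be the movement cost at level $j$, measured under $\Pi_3$. Each cached solution stores the estimate $\sqrt v+2\sum_j\sqrt{\hat m_j}$ for its chain, obtained by adding one term to its parent's estimate (or to $\sqrt v$ at level 0). This estimate is between one and four times the right side of (8).

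With probability at least $1-\delta/2$, that right side is $O(\varepsilon^{-30})\sqrt{\mathrm{OPT}}$ for some copy. At the end of each update, select the copy with the least estimate. ∎

The last result explains why some power of $k$ remains in the update time.

**Proposition 1.** *Suppose an algorithm can process $k+1$ points and list $\beta$-approximate centers, with probability $0.9$, in total time $T_0$. Then a $\sqrt\beta$-approximate closest pair among $k+1$ distinct points of $\mathbb R^d$ can be found with probability $0.8$ in time $T_0+\tilde O(\beta kd)$.*

*Proof.* Let $r$ be the closest-pair distance. With unit weights, $\mathrm{OPT}_k=r^2/2$, so the returned centers $\Psi$ have cost at most $\beta r^2/2$. Two points $x,y$ share a nearest center. They satisfy $D^2(x,y)\le\beta r^2$, and one of them, say $x$, has $D(x,\Psi)\ge r/2$.

Apply Theorem 2 and Lemma 1 with $\varepsilon=1/\log k$, so that $\gamma=\tilde O(1)$. In $\tilde O(kd)$ time, this gives every point $z$ an estimate between $D(z,\Psi)$ and $4\gamma D(z,\Psi)$. At most $32\gamma^2\beta$ estimates are $r/2$ or more, and that of $x$ is one of them. Find the exact nearest input neighbor of each of the $\lceil32\gamma^2\beta\rceil$ points with the largest estimates, and return the best pair. ∎

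So a constant ratio with worst-case update time $dk^{o(1)}$ and query time $dk^{1+o(1)}$ would give a constant-factor closest pair algorithm running in time $dk^{1+o(1)}$. We know of no such algorithm, even for $d=\log^2k$. This is a barrier and not an unconditional lower bound.

## 5 Conclusion

Caching solutions together with a watch list and a reserve gives constant-factor streaming $k$-means with constant query time, $O(d+k^\varepsilon)$ worst-case update time and $O(kd)$ words. The bounds do not depend on the weights. Giving $e_i$ the weight $2^{i/h}$ therefore handles exponential decay with half-life $h$ at no extra cost in our model. This addresses a direction raised in [1] and studied for $k$-median in [24].

Three questions remain: (1) the best dependence of the ratio on $\varepsilon$, (2) whether the same bounds hold when the stream may depend on earlier answers, and (3) whether worst-case update time sublinear in $k$ is possible with deletions.
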